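# On the Ability of Neural Folding Architectures to Compare Subtrees

Claude

*Autonomous unpublished manuscript*

## Abstract

A folding architecture (recursive neural network) compresses a tree into a real vector of fixed dimension. For sequences, one linear neuron does this without loss. We ask which transfer functions allow the same for trees, and which allow the network to decide whether two subtrees are equal.

Among piecewise twice continuously differentiable functions, the answer to both questions is: exactly those that are not piecewise linear. Each such function supports the exact simulation of all deterministic tree automata with equality tests, and hence the recognition of all non-linear pattern languages. For the classical sigmoid, one folding layer and one output unit suffice.

A piecewise linear network fails even with arbitrary real weights and infinite precision. It retains only $O(h^{\tau+1})$ bits about a tree of height $h$, where $\tau$ is the transcendence degree of its weights. The bound is sharp: for ReLU networks, the least transcendence degree that permits a lossless encoding of all trees of Strahler number at most $S$ is $S-1$.

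Finally, we determine the cost of comparing subtrees with ReLU units in trees of at most $n$ nodes. It is $\Theta(\sqrt{\log n})$ neurons, or $\Theta(\log n/\log\min(r,\log n))$ weights if $r$ layers are allowed and $r$ exceeds a constant.

**Keywords** Recursive Neural Networks, Transfer Functions, Pattern Languages, Tree Automata with Constraints, Strahler Number, Node Complexity.

## 1 Introduction

### 1.1 Motivation

Küchler [14] showed that small instances of the *folding architecture* (FA) simulate every bottom-up tree automaton. In those constructions the choice of transfer function hardly matters, because each neuron acts as a Boolean gate. The same report describes experiments with a language that no tree automaton accepts: the trees that contain the pattern $f(X,X)$, that is, a node with two equal subtrees. Sigmoid networks learned it well but not perfectly. Whether they can represent such *non-linear pattern languages* was left open.

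To compare two subtrees, a network has to give different states to different trees. For sequences this is easy. One neuron working in a linear range stores the whole input as the digits of a real number, which is the starting point of the Turing simulation of Siegelmann and Sontag [17]. One might therefore expect that piecewise linear neurons, with their exact arithmetic, are the right tool for trees as well, and that the distortion caused by a sigmoid is the obstacle.

We ask: *which transfer functions enable a folding architecture to store and compare trees?* The answer is the reverse of this expectation.

### 1.2 Preview

Sections 2–4 define the transfer functions, automata and networks. Section 5 builds arithmetic gates from small groups of neurons. The main results follow.

▷ Curvature on a single interval suffices to simulate every tree automaton with equality tests, on trees of all sizes. For the sigmoid, one folding layer is enough (Section 6).

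▷ No piecewise linear FA encodes all trees without loss or recognizes the instances of a non-linear pattern (Section 7.1).

▷ In a ReLU network, each algebraically independent weight buys exactly one more level of branching. This gives a strict hierarchy of tree languages (Section 7.2).

▷ For trees of bounded size we obtain matching upper and lower bounds on the numbers of neurons and of weights (Section 8).

Section 9 discusses precision, and Section 10 relates the results to earlier work.

## 2 Preliminaries

Throughout, $\Sigma$ is a finite ranked alphabet in which every symbol $f$ has one rank $\mathrm{rk}(f)$. It contains a constant, and its maximum rank is $k\ge2$. The set of trees over $\Sigma$ is $\mathcal T(\Sigma)$. The *size* of a tree is its number of nodes, and a leaf has height $0$.

The subtree of $t$ at position $p$ is $t|_p$. We put $t|_p=\bot$ if that position does not exist, so every tree has $k$ children $t_1,\dots,t_k$, some of which may be $\bot$. A *context* $C$ is a tree with one hole, and $C[t]$ is the result of filling the hole with $t$.

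We write $\log$ for the binary logarithm, $[\,\cdot\,]$ for a truth value in $\{0,1\}$, and $1\pm\varepsilon$ for some number in $[1-\varepsilon,1+\varepsilon]$.

**Definition 1 (Transfer Functions)** A function $\sigma:\mathbb R\to\mathbb R$ is *piecewise linear* if it is affine on each component of the complement of a finite set. It is *piecewise $C^2$* if it is $C^2$ outside a finite set. Jumps are allowed in both cases. It is *curved* if there is an open interval on which it is $C^2$ and $\sigma''$ is not identically zero.

A piecewise $C^2$ function is either piecewise linear or curved. The threshold function, the saturated linear function and the ReLU $y\mapsto y^+=\max(0,y)$ are piecewise linear. The logistic function and $\tanh$ are curved.

## 3 Tree Automata and Pattern Languages

We use a deterministic form of the automata with equality and disequality constraints described in [7, Chapter 4].

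**Definition 2 (Tree Automaton with Tests)** A *tree automaton with tests* (TAT) consists of a finite state set $Q$, a set $F\subseteq Q$, a list of $\ell\ge 0$ pairs of non-empty positions called *tests*, and functions
$$\delta_f:Q^{\mathrm{rk}(f)}\times\{=,\neq\}^{\ell}\to Q\qquad(f\in\Sigma).$$
The outcome of the test $(p,p')$ on $t$ says whether $t|_p=t|_{p'}$. The state of a tree with root $f$ is obtained by applying $\delta_f$ to the states of its children and the outcomes of the tests. The tree is accepted if its state lies in $F$.

A *pattern* $\pi$ is a term with variables. It is *non-linear* if some variable is repeated. As in [14], $IL[\pi]$ is the set of ground instances of $\pi$, and $OL[\pi]$ is the set of trees with a subtree in $IL[\pi]$.

**Lemma 1** *Every Boolean combination of languages $IL[\pi]$ and $OL[\pi]$ is accepted by a TAT.*

**Proof** Test all pairs of distinct positions that carry the same variable in one of the patterns. Let the state record the labels down to the height of the tallest pattern. Together with the test outcomes, these labels determine which patterns match at the root. Two more bits per pattern record whether it matches at the root and whether it has matched anywhere. ■

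Our lower bounds use only the following property.

**Definition 3 (Rich Language)** A language $\mathcal L$ is *rich* if there is a constant $c$ such that for every $h$ there is a set $A_h$ of $2^{2^h}$ trees with these properties:

1. Its members have height at most $h+c$ and size at most $c2^h$.
2. For distinct $s,t\in A_h$ there is a context $C$ of size at most $c2^h$, with its hole at depth at most $c$, such that exactly one of $C[s]$, $C[t]$ lies in $\mathcal L$.

**Lemma 2** *The following languages are rich:*

a. *$IL[\pi]$ for every non-linear $\pi$;*

b. *$OL[\pi]$ for every non-linear $\pi$ that omits some symbol of rank at least 2;*

c. *$OL[f(X,X)]$ over the alphabet $\{f,a,b\}$, where $f$ is binary and $a,b$ are constants.*

**Proof** For (a) and (b), take a constant $a$ and a symbol $f$ of rank at least 2, which in case (b) does not occur in $\pi$. Write $x\circ y=f(x,y,a,\dots,a)$. Let $A_h$ consist of the complete binary $\circ$-expressions of depth $h$ in which each of the $2^h$ arguments is $a\circ a$ or $a\circ(a\circ a)$.

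Given $s\ne t$, obtain $C$ from $\pi$ by putting the hole at one occurrence of a repeated variable and $s$ at all other occurrences of variables. Then $C[s]$ is an instance of $\pi$ and $C[t]$ is not. This proves (a).

In case (b), no proper subtree of $C[t]$ is an instance either. The inserted trees do not contain the root symbol of $\pi$, so a match would have to start at a non-root position $p$ of $\pi$. Since the inserted trees have root $f$, all non-variable nodes of $\pi$ would have to fit into the non-variable nodes of $\pi|_p$, and there are too few of those.

For (c), put $A_0=\{a,f(a,b)\}$ and $A'_0=\{b,f(b,a)\}$, and continue with $A_{h+1}=f(A_h,A'_h)$ and $A'_{h+1}=f(A'_h,A_h)$. By induction, $A_h$ and $A_h'$ are disjoint, have $2^{2^h}$ members each, and avoid the pattern. For distinct $s,t\in A_h$, the tree $f(s,s)$ contains the pattern and $f(t,s)$ does not. ■

**Remarks** Some hypothesis is needed in (b): over $\{f,a\}$, every tree except $a$ contains $f(X,X)$. The language in (c) is the one used in the experiments of [14].

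## 4 Folding Architecture

### 4.1 Layout and Dynamics

We use the first-order architecture of [14]. Every neuron applies the same function $\sigma$ to an affine function of the preceding layer, and no connection skips a layer. The *folding part* has $r$ layers and computes a map $g:\mathbb R^{|\Sigma|+km}\to\mathbb R^m$. The *state* of a tree is
$$\tilde g(t)=g\big(\chi,\tilde g(t_1),\dots,\tilde g(t_k)\big),$$
where $\chi=(\chi_f)_{f\in\Sigma}$ is the unit vector of the root label and $\tilde g(\bot)$ is a fixed vector. Any other label coding can be absorbed into the weights. The *transformation part* is a feedforward network that maps the state to an output $\Xi(t)\in\mathbb R$.

The FA *recognizes* $\mathcal L$ if there is a cut point $\theta$ with $t\in\mathcal L\iff\Xi(t)>\theta$. It is *lossless* on a set of trees if $\tilde g$ is injective on that set.

An *inner connection* is a connection of the folding part that has non-zero weight and does not start at a label input. The lower bounds of Sections 7 and 8 remain valid if the transformation part is replaced by an arbitrary function of the state.

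### 4.2 Registers

A *register* is an affine function of the state. The first layer can read the registers of the children, since affine maps compose. The label determines which children are missing, so the label weights can supply any desired register values for $\bot$.

To specify a folding part, it therefore suffices to give the register values of $\bot$ and to express each register of $t$ as an affine function of the outputs of an $r$-layer network. The inputs of that network are $\chi$ and the registers of $t_1,\dots,t_k$. The networks for different registers are placed side by side.

## 5 Neurons and Arithmetic Operations

### 5.1 Curved Transfer Functions

Curved neurons need not be able to multiply, or even to copy, exactly. They can do both with a small *relative* error.

**Definition 4 (Multiplier)** A *$(d,\varepsilon)$-multiplier* is a $C^1$ function $P$ on $[-1,1]^d$ that vanishes whenever an argument vanishes and satisfies
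$$\partial_iP(x)=(1\pm\varepsilon)\prod_{j\ne i}x_j\qquad(1\le i\le d).$$
For $d=1$ we also require $|P(x)-x|\le\varepsilon x^2$.

Integration gives $P(x)=(1\pm\varepsilon)\,x_1\cdots x_d$.

**Lemma 3** *Let $\sigma$ be curved, $D\ge2$ and $r=\lceil\log D\rceil$. For all $1\le d\le D$ and $\varepsilon>0$, some $(d,\varepsilon)$-multiplier is an affine function of the outputs of an $r$-layer network. If $\sigma$ is $C^\infty$ and not a polynomial on some open interval, then $r=1$ suffices.*

**Proof** Suppose that $\sigma$ is $C^{\max(d,2)}$ near $a_0$ and $\sigma^{(d)}(a_0)\neq0$. Put
$$P(x)=\frac{1}{\lambda^d\sigma^{(d)}(a_0)}\sum_{I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\,\sigma\Big(a_0+\lambda\sum_{i\in I}x_i\Big)
=\int_0^{x_1}\!\!\cdots\!\int_0^{x_d}\frac{\sigma^{(d)}(a_0+\lambda\sum_i y_i)}{\sigma^{(d)}(a_0)}\,dy .$$
For small $\lambda>0$ the integrand is $1\pm\varepsilon$ on $[-2,2]^d$. This gives the required vanishing and derivatives, even on this larger cube. For $d=1$, Taylor's formula gives $|P(x)-x|=O(\lambda x^2)$. In the smooth non-polynomial case a suitable $a_0$ exists for every $d$, which proves the second claim.

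For any curved $\sigma$, a suitable $a_0$ exists for $d=1$ and for $d=2$. Arrange such unary and binary multipliers, with error $\varepsilon'$, in a tree whose $d$ leaves all have depth $r$. For small $\varepsilon'$, all intermediate values stay in $[-2,2]$. By the chain rule, each of the at most $rD$ nodes contributes one factor $1\pm\varepsilon'$ to a partial derivative. For $d=1$, the deviation from $x$ is at most $4r\varepsilon'x^2$. A sufficiently small $\varepsilon'$ meets all requirements. ■

### 5.2 Piecewise Linear Transfer Functions

A *switching circuit* is a layered circuit with four kinds of gates: $y$, $|y|$, the *comparison* $[y\ge0]$, and the *switch* $b\cdot y$. Here $y$ and $b$ are affine functions of the preceding layer, and $b$ takes only the values 0 and 1.

**Lemma 4** *Let $\sigma$ be continuous, piecewise linear and not affine. Consider a switching circuit of depth $r$ with $G$ gates and $E$ wires. Suppose that on the inputs of interest all arguments are bounded, and the arguments of comparisons take finitely many values. Then the outputs are affine functions of the outputs of an $r$-layer network with $O(G)$ neurons and $O(G+E)$ weights. For the ReLU, the translation introduces only rational constants.*

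**Proof** On a bounded range, $y$ is obtained by scaling into a piece of non-zero slope. If the slope changes at $a_0$, then $\sigma(a_0+\lambda y)+\sigma(a_0-\lambda y)-2\sigma(a_0)$ is a non-zero multiple of $|y|$ for small $\lambda$. Hence $y^+$ is available too. For small $\delta$ and large $M$, both rational,
$$[y\ge0]=\frac{(y+\delta)^+-y^+}{\delta},\qquad by=\big(y-M(1-b)\big)^+-\big(-y-M(1-b)\big)^+ .$$
Each gate thus becomes $O(1)$ neurons in one layer, and each wire becomes $O(1)$ connections. ■

## 6 Simulation of TAT with Curved Transfer Functions

**Theorem 1** *Let $\sigma$ be curved. The language of any TAT is recognized by an FA with one unit as transformation part. This FA is lossless on $\mathcal T(\Sigma)$, and its output never equals the cut point. If $\sigma$ is $C^\infty$ and not a polynomial on some open interval, one folding layer suffices.*

The proof has to overcome three difficulties, which are treated in turn. Codes of large trees are extremely close together, although the arithmetic has a fixed error. Codes are distorted as they move upwards, so equal subtrees at different depths arrive with different values. Finally, the evidence for a test outcome is too small to be turned into a Boolean signal.

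We write $P$ for a multiplier with the appropriate number of arguments, at most $D=\max(4k+3,\,1+2k+4\ell)$. Its error $\varepsilon\le1/3$ will be subject to finitely many upper bounds that depend only on the automaton.

### 6.1 A Code that Carries its Own Separation

Fix distinct numbers $e_f\in(0,\frac12]$ for $f\in\Sigma\cup\{\bot\}$. Fix $c\in(0,\frac1{16}]$ such that they differ pairwise by at least $5c$. We use two registers with $x(\bot)=e_\bot$ and $u(\bot)=c$. For a tree $t$ with root $f$, write $u_i=u(t_i)$ and $x_i=x(t_i)$, and put
$$u(t)=c^{k+1}P(u_1,\dots,u_k),\qquad x(t)=e_f+\sum_{i=1}^kc^i\,P(u_1,\dots,u_{i-1},x_i).\tag{1}$$
The summand $e_f$ is realized as $\sum_{f'\in\Sigma}e_{f'}P(\chi_{f'})/P(1)$. By induction, $0<u(t)\le c$ and $e_f\le x(t)\le e_f+4c<1$.

**Lemma 5** *For distinct $s,t\in\mathcal T(\Sigma)\cup\{\bot\}$ we have $|x(s)-x(t)|\ge\max(u(s),u(t))$.*

**Proof** We use induction on the sizes. If the root labels differ, the distance is at least $c$.

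Otherwise let $i$ be the first index with $s_i\neq t_i$. Put $V=\prod_{j<i}u(t_j)$ and $\mu=\max(u(s_i),u(t_i))$. In (1), the summands before the $i$-th agree. The $i$-th summands differ by at least $c^iV\mu/2$, by the induction hypothesis and the bound on the last partial derivative of $P$. For $j>i$, both $j$-th summands lie in $[0,2c^jV\mu]$. Hence
$$|x(s)-x(t)|\ge c^iV\mu\left(\tfrac12-4c\right)\ge c^iV\mu/4 .$$
Both $u(s)$ and $u(t)$ are at most $2c^{k+1}V\mu$, which is smaller. ■

In particular, the FA is lossless.

### 6.2 Fingerprints that Survive Transport

The unary multiplier has quadratic error, so it copies small numbers very accurately. We exploit this by shrinking the code until its distance from other codes is at least a constant times the square of its magnitude. Put
$$\xi(t)=(\xi_1,\dots,\xi_{2k+1})=(e_f,u_1,x_1,\dots,u_k,x_k),\qquad U(t)=\xi_1\cdots\xi_{2k+1}\le c,$$
and $\xi_0=1$. For this definition, $\bot$ counts as a tree with label $\bot$ whose children are all $\bot$. The *fingerprint* $z(t)$ consists of the registers
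$$z_j(t)=P\big(\xi(t),\xi(t),\xi_j(t)\big)=(1\pm\varepsilon)\,U(t)^2\xi_j(t)\qquad(0\le j\le2k+1).$$
This multiplier has $d=4k+3$ arguments.

**Lemma 6** *Let $\varepsilon\le1/(12d)$, $s\ne t$ and $U=\max(U(s),U(t))$. Then $\|z(s)-z(t)\|_\infty\ge U^4/16$.*

**Proof** Either the root labels differ, or Lemma 5 applies to a pair of children. In both cases $\xi(s)$ and $\xi(t)$ differ by at least $U$ in some coordinate. All coordinates lie in $(0,1]$, so
$$\Delta:=\max_j|\ln\xi_j(s)-\ln\xi_j(t)|\ge U .$$

For positive arguments $y_1,\dots,y_d$ we have $\partial\ln P/\partial\ln y_i=1\pm3\varepsilon$. Thus $\ln P(y)-\sum_i\ln y_i$ is $3d\varepsilon$-Lipschitz as a function of $(\ln y_i)_i$ in the maximum norm. It follows that $\ln z_j-\ln z_0-\ln\xi_j$ differs between $s$ and $t$ by at most $6d\varepsilon\Delta\le\Delta/2$.

Take $j$ attaining $\Delta$. Then for some $j'\in\{0,j\}$, the logarithms of $z_{j'}(s)$ and $z_{j'}(t)$ differ by at least $\Delta/4\ge U/4$. The larger of these two numbers is at least $U^3/2$. Their difference is therefore at least $(U^3/2)(1-e^{-U/4})\ge U^4/16$. ■

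Let $H\ge1$ bound the lengths of the tested positions, and assume $256H\varepsilon\le1$. For every position $p$ of length less than $H$ we keep a vector of registers $y^p$. For the empty position it is $z$. The others are defined componentwise by
$$y^{ip}(t)=P(y^p(t_i)),\qquad y^p(\bot)=z(\bot).$$
So $y^p(t)$ arises from $z(t|_p)$ by fewer than $H$ applications of the unary multiplier. With $U=U(t|_p)$, all intermediate values lie in $(0,2U^2]$, and
$$\|y^p(t)-z(t|_p)\|_\infty\le4H\varepsilon U^4,\qquad U^2/2\le y_0^p(t)\le2U^2.\tag{2}$$

For a test $(ip,i'p')$ on $t$, put $y=y^p(t_i)$ and $y'=y^{p'}(t_{i'})$. We measure the evidence for its two outcomes by
$$E^{=}=\varepsilon\,(y_0+y_0')^4,\qquad E^{\neq}=\sum_{j=0}^{2k+1}(y_j-y_j')^2 .$$

**Lemma 7** *The evidence for the true outcome is positive. The evidence for the false outcome is at most $C\varepsilon$ times as large, where $C$ depends only on $k$ and $H$.*

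**Proof** Let $U$ be the larger of the $U$-values of the two subtrees. By (2), $\varepsilon U^8/16\le E^=\le256\,\varepsilon U^8$. If the subtrees are equal, then so are their fingerprints, and (2) gives $E^{\neq}\le(2k+2)(8H\varepsilon)^2U^8$. If they differ, then Lemma 6 and (2) give $E^{\neq}\ge(\frac1{16}-8H\varepsilon)^2U^8\ge U^8/1024$. ■

### 6.3 Automaton States as Ratios

**Proof (Theorem 1)** We add registers $v_q$ for $q\in Q$, with value 0 at $\bot$. All of them may be tiny, and only their ratios carry information. Consider the polynomial
$$\Phi_q=\sum_{\delta_f(q_1,\dots,q_{\mathrm{rk}(f)},o_1,\dots,o_\ell)=q}\ \chi_f\prod_{i=1}^{\mathrm{rk}(f)}v_{q_i}(t_i)^2\prod_{l=1}^{\ell}E_l^{o_l},\tag{3}$$
where $E_l$ belongs to the $l$-th test.

Let $T$ be the total number of transitions, and put $\kappa=1/(2T(2k+2)^\ell)$. Expand the sums over $j$ in the factors $E_l^{\neq}$. This writes $\Phi_q$ as a sum of at most $T(2k+2)^\ell$ non-negative terms. Each term is a power of $\varepsilon$ times a product of at most $D$ affine functions of the inputs, all with values in $[-1,1]$. Replace each product by a multiplier, multiply by $\kappa$, and call the result $v_q(t)$. Since no term is negative,
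$$v_q(t)=(1\pm\varepsilon)\kappa\,\Phi_q\in[0,1].$$

Put $\eta=1/(2T|Q|)$ and assume $C\varepsilon\le\eta^2$. We claim that if $q^*$ is the automaton state of $t$, then
$$v_{q^*}(t)>0,\qquad v_q(t)\le\eta\,v_{q^*}(t)\quad(q\ne q^*).\tag{4}$$
Assume (4) for the children. The transition that is actually taken contributes a positive term to (3). Every other transition has a wrong label, a wrong child state or a wrong test outcome. Its term is therefore at most $\eta^2$ times as large. For $q\ne q^*$ this gives
$$\frac{v_q(t)}{v_{q^*}(t)}\le\frac{1+\varepsilon}{1-\varepsilon}\,T\eta^2\le\eta ,$$
which proves (4).

By (4), the bounded register $w=\sum_{q\in F}v_q-\sum_{q\notin F}v_q$ is positive on accepted trees and negative on all others. Choose $a_0$ in the interval of curvature with $\sigma'(a_0)\ne0$, and a small $\lambda$ with the sign of $\sigma'(a_0)$. The output unit is $\sigma(a_0+\lambda w)$ and the cut point is $\sigma(a_0)$.

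Every register of $t$ is a linear combination of multipliers whose arguments are affine in $\chi$ and the registers of the children. Lemma 3 therefore gives a folding part with $\lceil\log D\rceil$ layers, or with one layer in the smooth non-polynomial case. ■

With Lemma 1, this answers the question left open in [14].

**Corollary 1** *An FA with logistic or $\tanh$ units, one folding layer and one output unit can recognize any given Boolean combination of pattern languages, linear or not.*

## 7 The Limits of Piecewise Linear Transfer Functions

### 7.1 Counting the Reachable States

Let $\sigma$ be piecewise linear. Then $\sigma(y)=\alpha y+\beta$, where the pair $(\alpha,\beta)$ depends on $y$ but comes from a finite set. At the finitely many exceptional points we take $\alpha=0$.

The *transcendence degree* of an FA is that of the field generated over $\mathbb Q$ by the slopes $\alpha$ and the weights of the inner connections. Biases, label weights and $\tilde g(\bot)$ are not counted and may be arbitrary reals.

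**Lemma 8 (Path Expansion)** *Let the folding part have $W$ inner connections, and let $t$ have height at most $h$. Each coordinate of $\tilde g(t)$ is a sum of at most $2^{W(h+1)}$ terms*
$$\gamma\cdot(\alpha_1w_1)\cdots(\alpha_jw_j),$$
*one for each directed path of neurons that ends in this coordinate in the unfolded network. The $\alpha_i$ are slopes. The $w_i$ are the weights along the path, and at most $h+1$ of them belong to any one layer. The factor $\gamma$ lies in a set that depends only on the starting neuron of the path, and the size of this set is bounded in terms of $\sigma$ and $\Sigma$.*

**Proof** Place a copy of the folding part at each node of $t$. The output of each neuron copy has the form $\gamma+\alpha\sum wo$, where $o$ runs over the outputs of the neuron copies that feed it. The term $\gamma$ collects the contributions of $\beta$, the bias, the label and the missing children. It is determined by the neuron, the active piece and the label. Repeated substitution gives the sum over paths.

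A path meets at most $h+1$ copies and uses at most one connection per layer in each. Reading from the root downwards, it is determined by the sets of connections that it uses in these copies. ■

**Theorem 2** *A piecewise linear FA of transcendence degree $\tau$ reaches at most $2^{O(h^{\tau+1})}$ states on the trees of height at most $h$.*

**Proof** The field in question is a finite extension of $\mathbb Q(\zeta)$, where $\zeta=(\zeta_1,\dots,\zeta_\tau)$ is a transcendence basis. Let $b_1=1,b_2,\dots,b_d$ be a basis of this extension. Multiplication by any of the finitely many numbers $\alpha w$ is given by a matrix over $\mathbb Q(\zeta)$. Let $q\in\mathbb Z[\zeta]$ be a common denominator of these matrices.

A product of at most $r(h+1)$ numbers $\alpha w$ then has the form
$$q^{-r(h+1)}\sum_{i=1}^d p_i(\zeta)\,b_i ,$$
where the $p_i$ are integer polynomials of degree $O(h)$ with coefficients of absolute value $2^{O(h)}$. The same holds for a sum of $2^{O(h)}$ such products.

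Group the terms of Lemma 8 by the value of $\gamma$. The state is then determined by $O(1)$ polynomials of this kind. Each has $O(h^\tau)$ coefficients of $O(h)$ bits. ■

**Theorem 3 (Dichotomy)** *For a piecewise $C^2$ transfer function $\sigma$ the following are equivalent:*

1. *$\sigma$ is not piecewise linear.*
2. *Some FA is lossless on $\mathcal T(\Sigma)$.*
3. *Some FA recognizes some rich language.*
4. *The language of every TAT is recognized by some FA.*

**Proof** By Theorem 1, (1) implies (2) and (4). By Lemmas 1 and 2a, (4) implies (3). Each of (2) and (3) requires $2^{2^h}$ different states on trees of height $h+O(1)$, because trees with equal states are interchangeable in every context. By Theorem 2, each therefore implies (1). ■

### 7.2 One Transcendental Weight per Level of Branching

In this subsection $\Sigma=\{f,a,b\}$. The *Strahler number* of a leaf is 0. That of $f(s,t)$ is the larger of the Strahler numbers of $s$ and $t$, plus one if they are equal. Let $\mathcal T_S$ be the set of trees with Strahler number at most $S$. Thus $\mathcal T_1$ contains the lists over $\{a,b\}$, $\mathcal T_2$ contains the lists of such lists, and so on. Put
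$$\mathcal D_S=\{f(s,t)\mid s,t\in\mathcal T_S,\ s\ne t\}.$$

**Theorem 4 (Hierarchy)** *Let $S\ge1$.*

a. *Every piecewise linear FA that is lossless on $\mathcal T_S$, or that recognizes $\mathcal D_S$, has transcendence degree at least $S-1$.*

b. *Some ReLU FA of transcendence degree $S-1$ has both properties.*

**Proof** a. Fix $h$. Let $C_0=\{a,b\}$, and let $C_j$ consist of the trees $f(s_1,f(s_2,\dots f(s_h,a)\dots))$ with all $s_i\in C_{j-1}$. Then $C_S\subseteq\mathcal T_S$ has $2^{h^S}$ members, each of height at most $Sh$. Under either hypothesis their states are distinct. Theorem 2 gives $h^S=O(h^{\tau+1})$, so $\tau\ge S-1$.

b. Let $\zeta_1=1/16$, and let $\zeta_2,\dots,\zeta_S\in(0,1/16)$ be algebraically independent. Put $x(a)=3/4$ and $x(b)=1$.

Let $t$ have Strahler number $j\in\{1,\dots,S\}$. Let $t^+$ be its child with the larger Strahler number, taking the left child in a tie. Let $o\in\{0,1\}$ indicate the side of $t^+$, and let $t^-\in\mathcal T_{j-1}$ be the other child. Put
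$$x(t)=\frac{o+x(t^-)}4+\zeta_j\,x(t^+).\tag{5}$$
By induction, $0<x(t)\le9/16$ for these trees. Moreover, $x(t)$ is a polynomial in $\zeta_2,\dots,\zeta_j$ with non-negative rational coefficients, and $\zeta_j$ occurs in it if $j\geq2$.

The real number $x(t)$ therefore reveals whether $t$ is a leaf. If it is not, algebraic independence shows that $x(t)$ determines the polynomial and hence $j$. It also determines the first summand of (5). For $j\ge2$, this summand is the part free of $\zeta_j$. For $j=1$, it is a multiple of $1/16$, while the second summand lies in $(0,1/16]$. Since $x(t^-)\in(0,1]$, we recover $o$, $x(t^-)$ and $x(t^+)$. By induction, $x$ is injective on $\mathcal T_S$.

The FA has three registers. The first holds the Strahler number, capped at $S+1$. The second holds $x(t)$, or 0 if $t\notin\mathcal T_S$. The third holds $|x(t_1)-x(t_2)|$ if $t=f(t_1,t_2)$ with $t_1,t_2\in\mathcal T_S$, and 0 otherwise. A switching circuit over $\mathbb Q(\zeta_2,\dots,\zeta_S)$ updates them. All its values are bounded, and its comparisons involve only labels and capped Strahler numbers, so Lemma 4 applies. The output is the third register and the cut point is 0. ■

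**Remarks** The proof shows that the exponent in Theorem 2 is attained for every $\tau$. It also shows that a ReLU network with algebraic weights cannot store lists of lists, whatever its size and however much information is hidden in its biases.

## 8 Bounds on the Node Complexity for Trees of Bounded Size

Piecewise linear networks can still compare subtrees if the input size is bounded in advance. As usual in node complexity, we do not charge for the magnitude or the precision of the weights.

**Theorem 5** *Let $\sigma$ be continuous, piecewise linear and not affine. Let $\mathcal L$ be rich and accepted by a TAT. Consider the FA that recognize $\mathcal L$ on all trees of size at most $n$.*

a. *The least number of neurons is $\Theta(\sqrt{\log n})$. A constant number of layers attains this order.*

b. *There is a constant $r_0$ such that, for all $r\ge r_0$, the least number of non-zero weights with at most $r$ folding layers is*
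$$\Theta\left(\frac{\log n}{\log\min(r,\log n)}\right).$$

*All constants depend only on $\sigma$, $\Sigma$ and $\mathcal L$. The same bounds hold for FA that are lossless on the trees of size at most $n$.*

In particular, the theorem applies to every language in Lemma 2. With unrestricted depth, the number of weights is $\Theta(\log n/\log\log n)$.

### 8.1 Lower Bounds

**Proof (Theorem 5, Lower Bounds)** Let $n$ be large. For some $h=\log n-O(1)$, the FA must give distinct states to $2^{2^h}$ trees of height less than $2h$.

Let layer $l$ of the folding part have $N_l$ neurons and $W_l$ incoming inner connections, with totals $N$ and $W$. We have $W_l\le kN_{l-1}N_l$, where $N_0$ is the size of the last layer. The inequality of the means gives
$$\sqrt W\le\sum_l\sqrt{W_l}\le\sqrt k\,N.\tag{6}$$
If $W\ge h$, both bounds follow. So assume $W<h$.

All but at most $W$ state coordinates depend only on the root label. By Lemma 8, each remaining coordinate is an integer combination, with coefficients between 0 and $2^{2Wh}$, of numbers
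$$\gamma\cdot(\text{product of slopes})\cdot(\text{monomial in the inner weights}).$$
Here $\gamma$ takes $O(W)$ values, since the starting neuron is incident to an inner connection. The product of slopes has at most $2hW$ factors, so it takes $h^{O(1)}$ values. If $\mu$ is the number of possible monomials, counting states gives $2^h\le h^{O(1)}\mu$. A monomial has degree at most $2h$ in the weights of each layer. For large $h$ we conclude that
$$2^{h/2}\le\mu\le\prod_l\binom{W_l+2h}{W_l}.\tag{7}$$

For every $y>0$, the binomial theorem gives
$$\binom{W_l+2h}{W_l}\le(1+1/y)^{W_l}e^{2hy}.$$
Taking $y=\sqrt{W_l/(2h)}$ in each layer with $W_l>0$ yields $\ln\mu\le2\sqrt{2h}\sum_l\sqrt{W_l}$. By (6) and (7), $N=\Omega(\sqrt h)$.

Taking $y=1/(16r)$ yields $\ln\mu\le W\ln(1+16r)+h/8$, so $W=\Omega(h/\log r)$. Finally, $\mu\le(2h+1)^W$ gives $W=\Omega(h/\log h)$. ■

### 8.2 Upper Bounds

We encode trees by integers, concatenating digit strings with only logarithmically many different shifts.

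Rewrite $f(t_1,\dots,t_p)$ recursively as the nested pair $(\dots((f,t_1),t_2)\dots,t_p)$. This maps trees of size $n$ injectively to binary trees with $n$ leaves labeled by $\Sigma$.

Let $h=\lfloor\log(n+k)\rfloor+1$ and $B=|\Sigma|+2h$. Let $L_0,L_1,\dots$ be any positive integers with $L_{j+1}\ge8L_j$. The leaves receive the codes $0,\dots,|\Sigma|-1$. For a pair $t$, let $t^-$ be the child with fewer leaves, taking the left child in a tie. Let $o\in\{0,1\}$ be its side and $t^+$ the other child. If $t^-$ has $N$ leaves, put $j=\lfloor\log N\rfloor$ and
$$\mathrm{code}(t)=(|\Sigma|+2j+o)+B\cdot\mathrm{code}(t^-)+B^{1+L_j}\cdot\mathrm{code}(t^+).\tag{8}$$

**Lemma 9** *The code is injective on binary trees with fewer than $2^h$ leaves.*

**Proof** We show by induction on $j<h$ that a tree with fewer than $2^{j+1}$ leaves has a code of at most $L_j$ digits in base $B$. For $j=0$ the tree is a leaf.

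For $j\ge1$, follow the children $t^+$ down to a leaf. The indices $j_1,j_2,\dots$ used in (8) along this path satisfy $j_i\le j-1$ and $\sum_i2^{j_i}<2^{j+1}$. Since $L_{j_i}\le2^{j_i-j+1}L_{j-1}$, we get $\sum_iL_{j_i}<4L_{j-1}$. By induction, each subtree branching off the path fits into its $L_{j_i}$ digits. The code therefore has at most $1+\sum_i(1+L_{j_i})\le8L_{j-1}\le L_j$ digits.

Consequently the three summands in (8) occupy disjoint digits. The last digit reveals either a leaf or the pair $(j,o)$. In the latter case the codes of both children can be read off. ■

To save weights, we obtain about $R\log R$ admissible shifts as signed sums of $R$ numbers. Sequences of this kind are known (see Section 10), and we include a short construction.

**Lemma 10** *Let $d\ge1$ and $R=2^d$. There are integers $\omega_1,\dots,\omega_R$ and $1=\Lambda_0<\dots<\Lambda_{J-1}$, with $dR/12\le J\le dR$ and $\Lambda_{i+1}\ge8\Lambda_i$, such that*
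$$\Lambda_i=\sum_{p=1}^R s_{i,p}\,\omega_p\quad\text{with all } s_{i,p}\in\{-1,0,1\}.$$

**Proof** Put $K=2^{d+1}$ and $K_i=K^{2^{i-1}}$ for $1\le i\le d$. Let the $\omega_p$ be the $R$ products whose $i$-th factor is $K_i$ or $K_i-1$. Each of $1$, $K_i$ and $2K_i-1$ is a combination of $K_i$ and $K_i-1$ with coefficients in $\{-1,0,1\}$. By expansion, every product whose $i$-th factor is one of these three numbers is such a combination of the $\omega_p$.

List the sets $I\subseteq\{1,\dots,d\}$ in binary order. For each $I$, start with $\prod_{i\in I}K_i$ and replace its factors $K_i$ by $2K_i-1$ one at a time. Each replacement multiplies the value by a number in $[3/2,2]$. The starting values are consecutive powers of $K$, so passing to the next set at least doubles the value.

This gives $(d+2)R/2$ numbers with consecutive ratios at least $3/2$. Keep every sixth one, beginning with the first. ■

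**Proof (Theorem 5, Upper Bounds)** Only finitely many inputs matter, so by Lemma 4 it suffices to describe a switching circuit. The registers hold the automaton state as a unit vector, and the code and size of each subtree down to the tested depth. For $\bot$ we use code $-1$ and size 1.

The circuit applies (8) $k$ times in succession and selects the result that corresponds to the rank of the label. By Lemma 9, the FA is lossless and the tests reduce to comparisons of integers. One output unit reads the automaton state.

All of this takes $O(1)$ gates and wires per layer, apart from two operations:
$$N\mapsto j=\lfloor\log N\rfloor\qquad\text{and}\qquad(j,x)\mapsto B^{L_j}x .$$
In what follows, every long sum is stored in a gate before it is used again. Put $\rho=\lceil\sqrt h\,\rceil$.

*The logarithm.* Write $j=g\rho+i$ with $0\le i<\rho$. Differences of the comparisons $[N\ge2^{g'\rho}]$, for $0\le g'\le\rho$, give the unit vector of $g$. With $O(\rho)$ switches we form $N'=2^{-g\rho}N$. The comparisons $[N'\ge2^{i'}]$, for $1\le i'<\rho$, add up to $i$. This takes constant depth and $O(\rho)$ gates and wires.

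*The shift with few neurons.* Let $L_j=8^j$. From the unit vectors of $g$ and $i$, form $x_{i'}=[i'=i]\,x$ and then
$$\sum_{g'<\rho}\,[g'=g]\sum_{i'<\rho}B^{L_{g'\rho+i'}}\,x_{i'} .$$
This takes constant depth and $O(\rho)$ gates, which proves (a).

*The shift with few weights.* Apply Lemma 10 and put $G=\lceil h/J\rceil$ and $M=8\Lambda_{J-1}$. For $j=gJ+i$ with $0\le i<J$, let $L_j=M^g\Lambda_i$. Consecutive ratios are at least 8.

The unit vectors of $g$ and $i$ are obtained from $j$ by $O(G+J)$ comparisons. The $3R$ control bits $[s_{i,p}=s]$ are sums of entries of the second vector. Computing them takes $O(JR)$ wires, and carrying them through $R$ layers takes $O(R^2)$ more.

We use $G$ parallel chains of $R$ stages each. Chain $g'$ receives the input $[g'=g]\,x$. Its $p$-th stage multiplies by $B^{sM^{g'}\omega_p}$ with $s=s_{i,p}$, which takes three switches and $O(1)$ wires. The outputs of the chains add up to $B^{L_j}x$.

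The whole circuit has depth at most $C2^d$ for a constant $C$. Its number of gates and wires is
$$O(GR+JR+R^2+\rho)=O\big(h/d+d\,4^d+\sqrt h\,\big).$$
Put $r_0=2C$ and $d=\lfloor\log\min(r/C,h^{1/5})\rfloor$. For large $n$ we have $d\ge1$ and $d=\Theta(\log\min(r,h))$. The depth is at most $r$ and the size is $O(h/d)$, which proves (b). ■

## 9 Remarks on Precision

The networks of Corollary 1 have the layer structure, transfer function and sign criterion of the experiments in [14], although they are much wider. That architecture can therefore represent the experimental language exactly. Unlike the simulations of ordinary tree automata in [14], however, such a representation cannot keep a fixed margin.

**Theorem 6** *Let $\sigma$ be bounded and Lipschitz continuous, and let an FA recognize a rich language with cut point $\theta$. For all large $n$, some tree $t$ of size at most $n$ has $|\Xi(t)-\theta|\le2^{-\Omega(n)}$.*

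**Proof** Take $h=\log n-O(1)$ such that all trees $C[t]$ in Definition 3 have size at most $n$. The $2^{2^h}$ states of $A_h$ lie in a fixed bounded subset of $\mathbb R^m$, so two of them are at distance $O(2^{-2^h/m})$. The context that separates these two trees has its hole at bounded depth, so it enlarges this distance by at most a constant factor. One of the two outputs exceeds $\theta$ and the other does not. ■

Vanishing margins are thus unavoidable in Corollary 1. Our results concern representation, and we make no claim about learning.

## 10 Related Work

Simulations of ordinary tree automata by recursive networks are due to Sperduti [19], Küchler [14], Gori et al. [9] and Carrasco and Forcada [6]. The example in [14] of a non-regular language recognized by an FA consists of unary trees. The aim of encoding trees without loss in a fixed number of units goes back to Pollack [16].

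The closest positive result known to us is that of Hammer [10]. She encodes a tree by a digit string together with a scale factor, and approximates the necessary products using a non-vanishing second derivative. With sigmoid units this gives an injective encoding of any given finite set of trees. Equation (1) follows her scheme. The additions here are the separation estimate for all trees at once, the fingerprints, and the use of test outcomes in the further computation.

Obtaining products from difference quotients is standard (Pinkus [15]). Amplifying a ratio instead of a value is familiar from Beigel et al. [4].

Injectivity has also been studied for graph neural networks. Amir et al. [2] and Bravo et al. [5] obtain it for analytic non-polynomial transfer functions with generic real weights. Kojelis and Lutz [13] obtain it with rational weights, assuming Schanuel's conjecture. These results show that states are distinct, but do not provide a network that decides whether they are.

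Khalife and Basu [12] produce collisions for piecewise polynomial graph networks by counting integer combinations of finitely many reals. This is the nearest relative of Theorem 2. Their trees have depth two and unbounded degree, and the children are summed. Our trees have bounded rank and unbounded height, and the boundary lies elsewhere: the square function already falls on the positive side of Theorem 3. For purely linear folding parts, collisions also follow from polynomial identities of matrices (Amitsur and Levitzki [3]). Aamand et al. [1] give randomized ReLU graph networks of polylogarithmic size, together with lower bounds for integer-valued messages. Theorem 5 concerns exact computation and allows arbitrary real states.

Lemma 9 uses the heavy paths of Sleator and Tarjan [18]. Geometrically growing sequences of $\Omega(R\log R)$ signed sums of $R$ numbers were constructed by Goldmann, as reported in [8]. They are closely related to the threshold gates with large weights of Håstad [11]. We claim no novelty for Lemma 10 itself.

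## 11 Conclusions

Tree automata do not reveal the difference between curved and piecewise linear transfer functions, but the comparison of subtrees does. Table 1 collects the results.

| Trees to be stored and compared | ReLU | Curved $\sigma$ |
|---|---|---|
| All trees | impossible | constant size |
| Strahler number $\le S$ | least transcendence degree $S-1$ | constant size |
| Size $\le n$, neurons | $\Theta(\sqrt{\log n})$ | $O(1)$ |
| Size $\le n$, weights, $r\ge r_0$ layers | $\Theta(\log n/\log\min(r,\log n))$ | $O(1)$ |

Table 1: The cost of storing and comparing subtrees.

Several quantitative questions remain open. We have not determined the least width of a sigmoid network for $OL[f(X,X)]$, nor whether the margin bound of Theorem 6 can be attained for that language. The upper bounds of Theorem 5 use a constant number of layers, and we do not know whether a single folding layer achieves them.
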